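\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{The Guaranteed Probability of Pareto Optimality\\ under Uncertain Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ items are to be assigned to $n$ agents whose strict preferences are uncertain. Finding the assignment that is most likely to be Pareto optimal is known to be NP-hard. How unlikely can that best assignment be? If preferences may be correlated, the answer is easily seen to be $1/n!$. We prove that if the agents draw their preferences independently, from arbitrary and possibly different lotteries, then the answer is $(4-o(1))^n/n!$. Uniformly random preferences are therefore a worst case up to a factor $e^{o(n)}$, although they fail to be an exact worst case already for three agents. It follows that when all agents draw independently from one lottery, the expected number of Pareto optimal assignments is at least $(4-o(1))^n$, whatever that lottery is. The constant $4$ is best possible here too.
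\end{abstract}

\begin{keyword}
House allocation \sep Pareto optimality \sep Uncertain preferences \sep Impartial culture \sep Permanents
\end{keyword}

\maketitle

\section{Introduction}

A planner who knows how $n$ agents rank $n$ items can always give each agent one item in a Pareto optimal (PO) way. A planner who knows only a probability distribution over the rankings may have to accept a risk of inefficiency. Aziz, de Haan, and Rastegari~\cite{AHR} proposed choosing an assignment whose probability of being PO is as high as possible. They studied two kinds of uncertainty.

\begin{itemize}
\item \textbf{Lottery Model}: the agents draw their linear orders independently, each from a distribution of his own.
\item \textbf{Joint Probability Model}: the whole profile of linear orders is drawn from one distribution.
\end{itemize}

They proved that finding the best assignment is NP-hard in both models. Later work with Bir\'o extends the complexity analysis to further models of uncertainty~\cite{ABHR,ABHRcompact}, and similar questions have been studied for envy-freeness~\cite{AIL}. We ask an extremal question about the same objective.

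\begin{quote}
What probability of Pareto optimality can the planner secure in every instance with $n$ agents, and how much does independence add to it?
\end{quote}

Each profile has a PO assignment, so some assignment is PO with probability at least $1/n!$. We know of no better general bound in the literature. In the lottery model one can reach $1/n!$ by treating the agents in turn and giving each the remaining item that he is most likely to want.

The natural candidate for a worst case is \emph{impartial culture}, in which every lottery is uniform. Frieze and Pittel~\cite{FP} and Knuth~\cite{Knuth} analysed top trading cycles under this distribution. Pittel~\cite{Pittel} showed, in his study of exchange-stable matchings, that under it a fixed assignment admits no improving swap of two items with probability $\Theta(1/(n-1)!!)$. These papers concern a single, highly symmetric distribution. Our question calls for a bound that holds for all lotteries at once.

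\paragraph{Results}
In the joint probability model the guarantee is exactly $1/n!$. Our main result is that in the lottery model it is $(4-o(1))^n/n!$. The upper bound is a short computation for impartial culture. The substance is the lower bound, which needs no assumption on the lotteries beyond independence. It cannot be obtained from any single order of serial dictatorship, because under impartial culture a given order produces a given assignment with probability exactly $1/n!$. Nor is it true that impartial culture is always the exact minimizer (Example~\ref{ex:three}).

We derive the lower bound from a dichotomy. For every constant $\Gamma\ge1$, either some assignment is PO with probability more than $\Gamma^n/n!$, or the expected number of PO assignments is at least $(4-o(1))^n$. The proof establishes existence and does not give an efficient algorithm. Table~\ref{table:summary} lists the guarantees.

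\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Instances} & \textbf{Guarantee}\\
\midrule
Joint probability model & $1/n!$\\
Lottery model & $(4-o(1))^n/n!$\\
Lottery model, identical lotteries & $(4-o(1))^n/n!$\\
Lottery model, at most $k\le n$ uncertain agents & $(4-o(1))^k/k!$\\
\bottomrule
\end{tabular}
\caption{The least possible value of the highest PO probability. In the last row, $o(1)$ refers to $k\to\infty$.}
\label{table:summary}
\end{table}

\section{Preliminaries}

There are a set $N$ of $n$ agents and a set $O$ of $n$ items. Agent $i$ has a random linear order $\succ_i$ on $O$, and is \emph{uncertain} if this order is not almost surely constant. We write an \emph{assignment} as a bijection $\sigma:O\to N$, where $\sigma(o)$ is the holder of $o$. It is \emph{PO} for a profile if no other assignment makes some agent better off and none worse off. Let $P(\sigma)$ be the probability that $\sigma$ is PO, and put
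\[
P^*=\max_\sigma P(\sigma),\qquad Z=\sum_\sigma P(\sigma).
\]
Thus $Z$ is the expected number of PO assignments, and $1\le Z\le n!\,P^*$. Let $W(n)$ be the minimum of $P^*$ over all instances of the lottery model with $n$ agents. Supports may have any size. Logarithms are natural, and $x_+=\max\{x,0\}$.

In \emph{serial dictatorship} the agents are put in some order, and each takes his favourite among the items that remain. We use four known facts.

\begin{fact}[see Abdulkadiro\u{g}lu and S\"onmez~\cite{AS}]\label{fact:sd}
For a fixed profile, the following are equivalent: $\sigma$ is PO; $\sigma$ is an outcome of serial dictatorship; every nonempty $R\subseteq O$ contains an item $o$ that $\sigma(o)$ ranks first in $R$.
\end{fact}

\begin{fact}[Birkhoff and von Neumann]\label{fact:birkhoff}
A nonnegative matrix whose row and column sums are at most $1$ is a convex combination of incidence matrices of partial matchings.
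\end{fact}

\begin{fact}[Egorychev~\cite{Ego}, Falikman~\cite{Fal}]\label{fact:vdw}
Every doubly stochastic $n\times n$ matrix $B$ has permanent $\per B\ge n!/n^n\ge e^{-n}$.
\end{fact}

\begin{fact}[Knaster, Kuratowski, and Mazurkiewicz~\cite{KKM}]\label{fact:kkm}
Let $F_1,\dots,F_n$ be closed subsets of a simplex with vertices $v_1,\dots,v_n$. Suppose that for each nonempty $S$, the face spanned by $\{v_i:i\in S\}$ is covered by $\{F_i:i\in S\}$. Then the sets $F_i$ have a common point.
\end{fact}

\begin{example}\label{ex:three}
Let each of three agents choose uniformly among his three lists:
\begin{align*}
1,2:&\quad abc,\quad bca,\quad cab\\
3:&\quad cba,\quad acb,\quad bac.
\end{align*}
Give $a,b,c$ to agents $1,2,3$ respectively. For the three lists of agent $3$, this assignment is PO for $7$, $3$, and $2$ of the nine choices of the other agents. Rotating the items and exchanging agents $1$ and $2$ shows that all six assignments are equally likely to be PO. Hence $P^*=12/27=48/108$. We will see that impartial culture gives $49/108$.
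\end{example}

\section{Joint Probability Model}

With correlation, the trivial bound cannot be improved.

\begin{theorem}
For the joint probability model with $n$ agents, the minimum of $P^*$ is $1/n!$.
\end{theorem}
\begin{proof}
We have $P^*\ge Z/n!\ge1/n!$. For the converse, draw an assignment uniformly at random and let every agent rank his item in it first. This assignment is the only PO assignment of the resulting profile. So $P(\sigma)=1/n!$ for all $\sigma$.
\end{proof}

\section{Independent Uncertainty Models}

From now on the orders $\succ_i$ are independent. As we do not measure the size of the input, every such model is an instance of the lottery model. For $R\subseteq O$, define
\[
f_i(o,R)=\Pr[\,o\succ_i o'\text{ for all }o'\in R\setminus\{o\}\,].
\]
Enlarging $R$ cannot increase $f_i(o,R)$, and $\sum_{o\in R}f_i(o,R)=1$ whenever $R\neq\emptyset$.

We first express $P(\sigma)$ as a volume. The device of replacing each agent's randomness by one uniform threshold is the one that Kempe, Kleinberg, and Tardos~\cite{KKT} use for the spread of influence in networks. Let
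\[
D_\sigma=\{\theta\in(0,1]^O:\text{each nonempty }R\text{ contains an }o\text{ with }\theta_o\le f_{\sigma(o)}(o,R)\}.
\]

\begin{lemma}\label{lem:volume}
For independent preferences, $P(\sigma)=\vol D_\sigma$.
\end{lemma}
\begin{proof}
Start with $R_0=O$. Obtain $R_{l+1}$ from $R_l$ by deleting every item that its holder ranks first in $R_l$. By Fact~\ref{fact:sd}, $\sigma$ is PO exactly when all items are eventually deleted. A given chain $O=R_0\supsetneq\dots\supsetneq R_m=\emptyset$ arises exactly when each $o\in R_l\setminus R_{l+1}$ is ranked first by its holder in $R_l$ but, if $l\ge1$, not in $R_{l-1}$. By independence this has probability
\[
\prod_{l<m}\ \prod_{o\in R_l\setminus R_{l+1}}\bigl(f_{\sigma(o)}(o,R_l)-f_{\sigma(o)}(o,R_{l-1})\bigr),
\]
where the subtracted term is $0$ for $l=0$.

Now draw $\theta$ uniformly, and instead delete $o$ from $R_l$ when $\theta_o\le f_{\sigma(o)}(o,R_l)$. Each chain has the same probability as before. By monotonicity of $f$, all items are deleted exactly when $\theta\in D_\sigma$.
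\end{proof}

Under impartial culture $f_i(o,R)=1/|R|$ for $o\in R$. So $\theta\in D_\sigma$ exactly when, for each $k$, the $k$th largest coordinate of $\theta$ is at most $1/k$. For $n=3$ the volume is $\frac12-3\cdot\frac1{36}\cdot\frac12-\frac1{216}=\frac{49}{108}$, as announced in Example~\ref{ex:three}.

\begin{theorem}\label{thm:upper}
Under impartial culture, every assignment $\sigma$ satisfies
\[
P(\sigma)\le\frac{2^n}{n!}\binom{n}{\lceil n/2\rceil}<\frac{4^n}{n!}.
\]
\end{theorem}
\begin{proof}
Put $r=\lceil n/2\rceil$ and $\psi(x)=\min\{1,(rx)^{-2}\}$, so that $\int_0^\infty\psi=2/r$. For $\theta\in D_\sigma$ we have $\prod_o\psi(\theta_o)\ge\prod_{k\le r}(k/r)^2$. Integrating over $\theta$ gives
\[
\vol D_\sigma\le\Bigl(\frac2r\Bigr)^n\frac{r^{2r}}{(r!)^2}=\frac{2^n}{r!\,(n-r)!}.\qedhere
\]
\end{proof}

\section{Lottery Model}

We now prove the dichotomy that yields the matching lower bound.

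\begin{theorem}\label{thm:dichotomy}
For all $\Gamma\ge1$ and $\alpha\in(0,1)$ there is an $n_0$ such that the following holds. Every instance of the lottery model with $n\ge n_0$ agents and $P^*\le\Gamma^n/n!$ has $Z\ge(4-\alpha)^n$.
\end{theorem}

\begin{proof}
Give the set of pairs $(\sigma,\theta)$ the product of counting measure and volume. By Lemma~\ref{lem:volume}, $Z$ is the measure of
\[
\mathcal D=\{(\sigma,\theta):\sigma\text{ is an assignment and }\theta\in D_\sigma\}.
\]
We will find many large subsets of $\mathcal D$ that overlap little. They come from a process in which the agents, suitably weighted, direct demand at their favourite remaining items. An item is removed when the demand for it reaches a quota. There are four stages.
\begin{itemize}
\item[(1)] We choose random quotas and show that, typically, no set of items can absorb all the demand.
\item[(2)] We define the removal process and show that it is stable under small errors.
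\item[(3)] We choose weights under which all agents contribute equally to the removals. This gives a doubly stochastic matrix.
\item[(4)] From this matrix we obtain one subset of $\mathcal D$ for each typical quota vector, and we bound the overlaps.
\end{itemize}

Fix a large integer $K$, and put $\eps=1/K$ and $\Lambda=1+4\eps$. All further constants depend only on $K$ and $\Gamma$. Asymptotic notation refers to $n\to\infty$ with these two fixed, and is uniform over instances and quota vectors. We assume throughout that $n$ is large.

\medskip\noindent\emph{Stage (1): quotas.}
Let $Y$ have density $\rho(x)=1/4$ on $(0,2]$ and $\rho(x)=x^{-2}$ on $(2,\infty)$. Then
\[
x\Pr[Y\ge x]\le1\quad(x\ge0),\qquad -\int_0^\infty\rho\log\rho=\log(4e).
\]
The second identity is the source of the constant $4$. Let the \emph{quotas} $y_o$, for $o\in O$, be independent copies of $\min\{K,\eps\lceil Y/\eps\rceil\}$. They take the $K^2$ values $\eps,2\eps,\dots,K$. Rounding adds at most $\eps$ to $Y$, so
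\begin{equation}\label{eq:tail}
x\Pr[y_o+\eps\ge x]\le x\Pr[Y\ge x-2\eps]\le1+2\eps\qquad(x\ge0).
\end{equation}
Let $H$ be the Shannon entropy of one quota. Jensen's inequality on each of the first $K^2-1$ rounding intervals gives
\begin{equation}\label{eq:entropy}
H-\log K\ \ge\ -\int_0^{K-\eps}\rho\log\rho-\frac{\log K}{K-\eps}\ =\ \log(4e)-\gamma_K,
\end{equation}
where $\gamma_K\to0$ as $K\to\infty$.

A \emph{weight vector} is a point of the simplex $\Delta=\{\lambda\in\mathbb R_{\ge0}^N:\sum_i\lambda_i=\Lambda n\}$. Put $f^\lambda(o,R)=\sum_i\lambda_if_i(o,R)$, so that $\sum_{o\in R}f^\lambda(o,R)=\Lambda n$ for $R\ne\emptyset$. Let $m=\lceil n/\log^2n\rceil$. Let $\Delta'\subseteq\Delta$ consist of the vectors $\frac{\Lambda n}{m}(\mathbf e_{i_1}+\dots+\mathbf e_{i_m})$, where the $\mathbf e_i$ are the unit vectors and repetitions are allowed. Then $|\Delta'|\le n^m=e^{o(n)}$.

\begin{claim}\label{claim:good}
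There is a constant $c>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\sum_{o\in R}\bigl(f^{\lambda'}(o,R)-y_o\bigr)_+>cn\qquad\text{for all }\lambda'\in\Delta'\text{ and all nonempty }R\subseteq O.
\end{equation}
\end{claim}
\begin{proof}
We adapt the leave-one-out argument for the false discovery rate (see~\cite{BY}), leaving out several items at once. As in~\cite{PS}, bounds on products then give an exponential tail.

Fix $\lambda'\in\Delta'$ and write $f=f^{\lambda'}$. For $C\subseteq O$, call $R$ \emph{admissible for $C$} if $f(o,R)\le y_o+\eps$ for all $o\in R\setminus C$. By monotonicity, a union of admissible sets is admissible. So there is a largest one, $R(C)$. It depends only on the quotas outside $C$.

Fix $C$. For $o\notin C$ put $X_o=f(o,R(C))\one[o\in R(C)]$, so that $0\le X_o\le2K$. Let $Q\subseteq O\setminus C$. We always have $R(C\cup Q)\supseteq R(C)$. If $Q\subseteq R(C)$, then each $o\in Q$ satisfies
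\[
f(o,R(C\cup Q))\le f(o,R(C))\le y_o+\eps.
\]
In that case $R(C\cup Q)$ is admissible for $C$, and hence equals $R(C)$. Writing $x_o=f(o,R(C\cup Q))$, we conclude that
\[
\prod_{o\in Q}X_o\le\prod_{o\in Q}x_o\one[y_o+\eps\ge x_o].
\]
The numbers $x_o$ do not depend on the quotas in $Q$. So \eqref{eq:tail} gives $\E\prod_{o\in Q}X_o\le(1+2\eps)^{|Q|}$. Expanding the product, we obtain for every $u>0$
\[
\E\prod_{o\notin C}(1+uX_o)\le e^{u(1+2\eps)n}.
\]
Fix $u>0$ with $(1-2Ku)(1+3\eps)>1+2\eps$. Since $\log(1+uX_o)\ge u(1-2Ku)X_o$, Markov's inequality gives a constant $c_0>0$ with
\begin{equation}\label{eq:bad}
\Pr\Bigl[\sum_{o\notin C}X_o\ge(1+3\eps)n\Bigr]\le e^{-c_0n}.
\end{equation}
Choose $c>0$ so small that $(K^2+1)c\le\eps$ and at most $e^{c_0n/2}$ sets $C$ have $|C|\le cKn$. With probability $1-o(1)$, the event in \eqref{eq:bad} occurs for no such $C$ and no $\lambda'\in\Delta'$.

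Suppose that $\lambda'$ and $R$ violate \eqref{eq:good}, and let $C=\{o\in R:f(o,R)>y_o+\eps\}$. Then $|C|\le cKn$ and $\sum_{o\in C}f(o,R)\le K|C|+cn\le\eps n$. As $R(C)\supseteq R\neq\emptyset$,
\[
\sum_{o\notin C}X_o=\Lambda n-\sum_{o\in C}f(o,R(C))\ge(1+3\eps)n.
\]
So one of the excluded events occurs.
\end{proof}

Call a quota vector $y$ \emph{good} if it satisfies \eqref{eq:good}. By the law of large numbers, the vectors of probability at most $e^{-Hn+o(n)}$ have total probability $1-o(1)$. Hence there are at least $e^{Hn-o(n)}$ good vectors.

\medskip\noindent\emph{Stage (2): the removal process.}
Put $T=2K/c$. A \emph{schedule} is a vector $t\in[0,T]^O$ of removal times. Let $A_{io}(t)$ be the largest $t_{o'}$ with $o'\succ_io$, or $0$ if $i$ ranks $o$ first. This is a random variable. With $\kappa(d)=1-e^{-d_+}$, define for real $s$
\[
g_{io}(s;t)=\E\,\kappa\bigl(s-A_{io}(t)\bigr),\qquad a_o^\lambda(s;t)=\sum_i\lambda_i\,g_{io}(s;t).
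\]
We call $a_o^\lambda(s;t)$ the \emph{demand} for $o$ at time $s$. The following properties come directly from the definition.
\begin{itemize}
\item[(G1)] The function $g_{io}(s;t)$ is continuous in $(s,t)$, nondecreasing in $s$, and zero for $s\le0$. It depends on $t$ only through the numbers $\min\{t_{o'},s\}$.
\item[(G2)] Let $R_s=\{o':t_{o'}>s\}$. Then $g_{io}(s;t)\le f_i(o,R_s)$. For all but finitely many $s>0$, we have $\partial_sg_{io}(s;t)=f_i(o,R_s)-g_{io}(s;t)$.
\item[(G3)] If $\|t-t'\|_\infty\le\eta$, then $g_{io}(s-\eta;t)\le g_{io}(s;t')\le g_{io}(s+\eta;t)$.
\item[(G4)] Let $\varphi_{io}=f_i(o,\{o':t_{o'}\ge t_o\})$, which is at least $\Pr[A_{io}(t)<t_o]$. On $(-\infty,t_o]$, the function $g_{io}(\cdot\,;t)$ is at most $\varphi_{io}$ and is $\varphi_{io}$-Lipschitz.
\end{itemize}

Let $\tau_o^\lambda(x;t)$ be the first $s\in[0,T]$ with $a_o^\lambda(s;t)\ge x$, or $T$ if there is none. The \emph{schedule of $(\lambda,y)$} is the solution of
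\[
t_o=\tau_o^\lambda(y_o;t)\qquad(o\in O).
\]
By (G1) the solution exists and is unique: let time run from $0$, remove each item when its demand reaches its quota, and remove whatever is left at time $T$. We may also \emph{prescribe} the times of the items in a set $C$, and impose the equation only for $o\notin C$. In both cases we put $s_o=\tau_o^\lambda(y_o-\eps;t)$ for the items whose time is not prescribed. Note that $s_o\le t_o$.

\begin{claim}\label{claim:stable}
For each $\eta>0$ there is a $\beta>0$, depending only on $\eta$ and $T$, with the following property. Let $t_o,s_o$ be the times for $(\lambda,y)$ with nothing prescribed. Let $t'_o,s'_o$ be the times for $(\lambda',y)$ with prescriptions on $C$. Suppose that $|t'_o-t_o|\le\beta$ for $o\in C$, and that
\begin{equation}\label{eq:close}
|a_o^{\lambda'}(s;t)-a_o^\lambda(s;t)|\le\beta\eps\qquad\text{for }s\in\{s_o,t_o\}
\end{equation}
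for all $o\notin C$. Then $\|t'-t\|_\infty\le\eta$, and $|s'_o-s_o|\le\eta$ for all $o\notin C$.
\end{claim}
\begin{proof}
Choose $r\in(0,1)$ with $r(T+1)\le\eta$. The ratios $\kappa((1\pm r)d)/\kappa(d)$ extend continuously to $d\in[0,T]$ and never equal $1$ there. So some $\beta\in(0,r]$ satisfies
\[
\kappa((1+r)d)\ge\frac{\kappa(d)}{1-\beta},\qquad\kappa((1-r)d)\le\frac{\kappa(d)}{1+2\beta}\qquad(d\le T).
\]
Let $o\notin C$ and $x\in\{y_o-\eps,y_o\}$. Put $u=\tau_o^\lambda(x;t)$ and $u'=\tau_o^{\lambda'}(x;t')$. We prove two implications.
\begin{itemize}
\item[(a)] If $t'_{o'}\le(1+r)t_{o'}+r$ whenever $t_{o'}<u$, then $u'\le(1+r)u+r$.
\item[(b)] If $t'_{o'}\ge(1-r)t_{o'}-r$ whenever $t'_{o'}<u'$, then $u'\ge(1-r)u-r$.
\end{itemize}
If $x=0$, then $u=u'=0$. So assume $x\ge\eps$.

For (a) we may assume $u<T$. Then $a_o^\lambda(u;t)=x$, so $a_o^{\lambda'}(u;t)\ge(1-\beta)x$. Whenever $A_{io}(t)<u$, the hypothesis gives $A_{io}(t')\le(1+r)A_{io}(t)+r$, and hence
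\[
(1+r)u+r-A_{io}(t')\ge(1+r)\bigl(u-A_{io}(t)\bigr).
\]
Therefore $a_o^{\lambda'}((1+r)u+r;t')\ge a_o^{\lambda'}(u;t)/(1-\beta)\ge x$, which proves (a).

For (b), suppose that $u'<(1-r)u-r$. Then $u'<T$, so $a_o^{\lambda'}(u';t')=x$. Whenever $A_{io}(t')<u'$, the hypothesis gives $A_{io}(t')\ge(1-r)A_{io}(t)-r$, and hence $u'-A_{io}(t')\le(1-r)(u-A_{io}(t))$. Since $a_o^\lambda(u;t)\le x$, we reach the contradiction
\[
x\le\frac{a_o^{\lambda'}(u;t)}{1+2\beta}\le\frac{1+\beta}{1+2\beta}\,x.
\]

The bounds $(1-r)t_o-r\le t'_o\le(1+r)t_o+r$ hold on $C$ because $\beta\le r$. Now take $x=y_o$. The upper bound follows for all items from (a), by induction in increasing order of $t_o$. The lower bound follows from (b), by induction in increasing order of $t'_o$. Taking $x=y_o-\eps$ then gives the same bounds for $s'_o$ in terms of $s_o$.
\end{proof}

\medskip\noindent\emph{Stage (3): balancing the agents.}
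Fix constants $\delta\in(0,1)$ and then $\zeta\in(0,1)$ so small that
\begin{equation}\label{eq:constants}
\sum_{j\le\delta n}\binom njK^{2j}\le e^{\eps n},\qquad(2e\zeta/\delta)^\delta\le e^{-2}.
\end{equation}
Let $t$ be the schedule of $(\lambda,y)$, with nothing prescribed. Put
\[
h_{io}=g_{io}(t_o;t),\qquad I_{io}=\bigl(g_{io}(s_o;t),\,h_{io}\bigr].
\]
The interval $I_{io}$ records agent $i$'s part in the last $\eps$ units of the quota of $o$. Define
\[
b_{io}(x)=\lambda_i\Bigl(\frac{1-\zeta}{\eps}\,\one[x\in I_{io}]+\frac{\zeta}{y_o}\,\one[0<x\le h_{io}]\Bigr),\qquad B_{io}=\int b_{io}(x)\,dx.
\]
Then
\begin{equation}\label{eq:B}
b_{io}\le K\lambda_i,\qquad\frac\zeta K\lambda_ih_{io}\le B_{io}\le K\lambda_ih_{io},\qquad\sum_i\lambda_ih_{io}\le y_o\le K.
\end{equation}
Column $o$ of $B$ has sum
\[
(1-\zeta)\,\frac{a_o^\lambda(t_o;t)-a_o^\lambda(s_o;t)}{\eps}+\zeta\,\frac{a_o^\lambda(t_o;t)}{y_o}.
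\]
This is at most $1$, and it equals $1$ if $t_o<T$.

Next we equalize the rows. (Bai and G\"olz~\cite{BG} use equalizing weights in a similar spirit, in a different allocation problem.) Fix $y$. Claim~\ref{claim:stable} with $C=\emptyset$ shows that the times $t_o$ and $s_o$ are continuous in $\lambda$, and so $B$ is too. Let $F_i\subseteq\Delta$ be the closed set on which the sum of row $i$ is at least the average row sum. Row $i$ vanishes when $\lambda_i=0$. So every $\lambda$ lies in some $F_i$ with $\lambda_i>0$. By Fact~\ref{fact:kkm}, there is a $\lambda$ for which all row sums are equal. They are then at most $1$.

For each $y$, fix such a $\lambda$. From now on $t,s_o,h,I,b,B,\varphi$ refer to this choice. The next claim is the only place where we use the hypothesis on $P^*$.

\begin{claim}\label{claim:spread}
With $L=\log(e\Gamma)+K\Lambda$, we have
\[
\sum_{i,o:\,B_{io}>0}B_{io}\Bigl(\bigl(\log(nh_{io})\bigr)_++\log\frac{\varphi_{io}}{h_{io}}\Bigr)\le Ln.
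\]
\end{claim}
\begin{proof}
By Fact~\ref{fact:birkhoff}, $B$ is a convex combination of partial matchings. Let $M$ be one of them, with positive coefficient. It covers every item with $t_o<T$, because these columns have sum $1$.

Order the matched agents by the removal times of their items. Put the unmatched agents last, and give each of them in turn a remaining item that he is most likely to rank first among the remaining items. Consider the probability that serial dictatorship in this order produces this assignment. When the turn of $(i,o)\in M$ comes, all items with $t_{o'}<t_o$ are gone. So this pair contributes a factor of at least $\varphi_{io}$. Each unmatched agent contributes at least $1/n$. By Fact~\ref{fact:sd},
\[
\prod_{(i,o)\in M}n\varphi_{io}\le n^nP^*\le(e\Gamma)^n.
\]
Taking logarithms and averaging over $M$ gives $\sum B_{io}\log(n\varphi_{io})\le n\log(e\Gamma)$. By \eqref{eq:B} and the inequality $x(-\log x)_+\le1$,
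\[
\sum B_{io}\bigl(-\log(nh_{io})\bigr)_+\le\sum_{i,o}\frac{K\lambda_i}{n}=K\Lambda n.
\]
The claim is the sum of these two inequalities.
\end{proof}

Both terms in Claim~\ref{claim:spread} are nonnegative, by (G4). With \eqref{eq:B}, the first term yields
\begin{equation}\label{eq:heavy}
\sum_{i,o:\,h_{io}\ge n^{-1/2}}\lambda_ih_{io}\le\frac{2KL}{\zeta\log n}\,n.
\end{equation}
For $\eta\in(0,1)$, split the pairs $(i,o)$ according to whether $\varphi_{io}\le\eta^{-1/2}h_{io}$. The second term then yields
\begin{equation}\label{eq:min}
\sum_{i,o}\lambda_i\min\{h_{io},4\eta\varphi_{io}\}\le\Bigl(4K\sqrt\eta+\frac{2KL}{\zeta\log(1/\eta)}\Bigr)n\le\frac{\zeta n}{2K},
\end{equation}
where we now fix a constant $\eta$ small enough for the last inequality. Let $\beta$ be given by Claim~\ref{claim:stable} for this $\eta$.

The vector $\lambda$ depends on $y$ in a way that we do not control. We therefore approximate it by a member of the small set $\Delta'$, using Maurey's sampling method~\cite{Pisier}. Draw agents $i_1,\dots,i_m$ independently with probabilities $\lambda_i/(\Lambda n)$, and let $\lambda'\in\Delta'$ be the corresponding vector. Then $\E\lambda'=\lambda$.

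\begin{claim}\label{claim:sample}
For any fixed numbers $0\le z_{io}\le h_{io}$, we have
\[
\E\sum_o\Bigl|\sum_i(\lambda'_i-\lambda_i)z_{io}\Bigr|=O(n/\log n).
\]
\end{claim}
\begin{proof}
The pairs with $h_{io}\ge n^{-1/2}$ contribute at most twice the bound in \eqref{eq:heavy}. For each $o$, the sum over the other agents has mean zero. Its variance is at most
\[
\frac{\Lambda n}{m}\,n^{-1/2}\sum_i\lambda_ih_{io}\le\Lambda K\,n^{-1/2}\log^2n.
\]
So these agents contribute $O(n^{3/4}\log n)$ in total.
\end{proof}

\begin{claim}\label{claim:finish}
If $y$ is good, then $B$ is doubly stochastic.
\end{claim}
\begin{proof}
It suffices to show that $t_o<T$ for all $o$. Otherwise $R_s\neq\emptyset$ for all $s<T$, and (G2) gives
\[
Kn\ge\sum_oa_o^\lambda(t_o;t)=\int_0^T\Bigl(\Lambda n-\sum_{o\in R_s}a_o^\lambda(s;t)\Bigr)ds.
\]
So at some time $s<T$ the integrand is at most $Kn/T=cn/2$. Write $R=R_s$ and $a_o=a_o^\lambda(s;t)$. Apply Claim~\ref{claim:sample} to $z_{io}=g_{io}(s;t)\one[o\in R]$. It gives a $\lambda'\in\Delta'$ for which $a'_o=a_o^{\lambda'}(s;t)$ satisfies $\sum_{o\in R}|a'_o-a_o|=o(n)$. For $o\in R$ we have $y_o\ge a_o$, and $f^{\lambda'}(o,R)\ge a'_o$ by (G2). Hence
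\[
\sum_{o\in R}\bigl(f^{\lambda'}(o,R)-y_o\bigr)_+\le\sum_{o\in R}\bigl(f^{\lambda'}(o,R)-a'_o+|a'_o-a_o|\bigr)\le\frac{cn}{2}+o(n).
\]
This contradicts \eqref{eq:good}.
\end{proof}

\medskip\noindent\emph{Stage (4): counting.}
Let $y$ be good. Apply Claim~\ref{claim:sample} to $z_{io}=g_{io}(s_o;t)$ and to $z_{io}=h_{io}$, and add the two bounds. This gives a $\lambda'\in\Delta'$ for which the set $C$ of items violating \eqref{eq:close} has size $O(n/\log n)$. For $o\in C$, prescribe the time $\beta\lfloor t_o/\beta\rfloor$. We call $\lambda'$, $C$, and these times the \emph{certificate} of $y$. The number of possible certificates is at most
\[
|\Delta'|\sum_{j=O(n/\log n)}\binom nj(1+T/\beta)^j=e^{o(n)}.
\]

Let $t'_o,s'_o$ be the times for $(\lambda',y)$ with these prescriptions. For $o\notin C$ put
\[
I'_{io}=\bigl(g_{io}(s'_o;t'),\,g_{io}(t'_o;t')\bigr].
\]
By Claim~\ref{claim:stable} and (G3), this interval contains every $x$ with $g_{io}(s_o+2\eta;t)<x\le g_{io}(t_o-2\eta;t)$. So $I_{io}\setminus I'_{io}$ is covered by the images under $g_{io}(\cdot\,;t)$ of two subintervals of $(-\infty,t_o]$, each of length at most $2\eta$. By (G4),
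\begin{equation}\label{eq:overlap}
\vol(I_{io}\setminus I'_{io})\le\min\{h_{io},4\eta\varphi_{io}\}.
\end{equation}

Consider a pair $(\sigma,\theta)$, where $\sigma:O\to N$ need not be a bijection. Say that it \emph{misses} $o$ with respect to $y$ if $o\in C$ or $\theta_o\notin I'_{\sigma(o)o}$. Let $\mathcal E_y$ be the set of pairs in $\mathcal D$ that miss at most $\delta n$ items.

\begin{claim}\label{claim:large}
For every good $y$, the set $\mathcal E_y$ has measure at least $\frac12(eK\Lambda)^{-n}$.
\end{claim}
\begin{proof}
Independently for each $o$, draw $(\sigma(o),\theta_o)$ with density $(i,x)\mapsto b_{io}(x)$. This is a probability density by Claim~\ref{claim:finish}. By \eqref{eq:overlap} and \eqref{eq:min}, the expected number of missed items is at most
\[
|C|+\zeta n+K\sum_{i,o}\lambda_i\min\{h_{io},4\eta\varphi_{io}\}\le2\zeta n.
\]
By the Chernoff bound and \eqref{eq:constants}, more than $\delta n$ items are missed with probability at most $(2e\zeta/\delta)^{\delta n}\le e^{-2n}$.

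The map $\sigma$ is a bijection with probability $\per B\ge e^{-n}$, by Fact~\ref{fact:vdw}. In that case $\theta\in D_\sigma$. Indeed, given a nonempty $R$, take $o\in R$ with the least $t_o$. Then
\[
\theta_o\le h_{\sigma(o)o}\le\varphi_{\sigma(o)o}\le f_{\sigma(o)}(o,R).
\]
So $(\sigma,\theta)\in\mathcal E_y$ with probability at least $e^{-n}-e^{-2n}\ge\frac12e^{-n}$. When $\sigma$ is a bijection, the joint density is at most $K^n\prod_i\lambda_i\le(K\Lambda)^n$, by \eqref{eq:B} and the AM--GM inequality. The claim follows.
\end{proof}

\begin{claim}\label{claim:few}
Every pair $(\sigma,\theta)$ lies in $\mathcal E_y$ for at most $e^{\eps n+o(n)}$ good vectors $y$.
\end{claim}
\begin{proof}
Fix $(\sigma,\theta)$. We show that a good $y$ is determined by its certificate, the set of missed items, and the quotas of these items. The claim then follows from \eqref{eq:constants}.

Suppose that $y\ne\tilde y$ share these data, and let $t'$ and $\tilde t'$ be their schedules under the common certificate. We first show that, after possibly exchanging $y$ and $\tilde y$, some item $o$ satisfies
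\begin{equation}\label{eq:first}
y_o<\tilde y_o,\qquad g_{io}(s;t')=g_{io}(s;\tilde t')\quad\text{for all }i\text{ and all }s\le t'_o.
\end{equation}
If $t'=\tilde t'$, take any item on which the quotas differ. Otherwise, among the items with $t'_o\neq\tilde t'_o$, take one that minimizes $\min\{t'_o,\tilde t'_o\}$. It is not in $C$, and we may assume $t'_o<\tilde t'_o$. The second part of \eqref{eq:first} holds by (G1). At time $t'_o<T$ the demand for $o$ has reached $y_o$ but not $\tilde y_o$, which gives the first part.

Since its two quotas differ, $o$ is not missed with respect to either vector. Before time $t'_o$, the demand for $o$ under both schedules is less than $y_o\le\tilde y_o-\eps$. Hence $\tilde s'_o\ge t'_o$. With $i=\sigma(o)$, we obtain the contradiction
\[
\theta_o\le g_{io}(t'_o;t')=g_{io}(t'_o;\tilde t')\le g_{io}(\tilde s'_o;\tilde t')<\theta_o.\qedhere
\]
\end{proof}

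There are at least $e^{Hn-o(n)}$ good vectors, and each $\mathcal E_y$ is a subset of $\mathcal D$. Claims~\ref{claim:large} and~\ref{claim:few}, together with \eqref{eq:entropy}, give
\[
\frac{\log Z}{n}\ge H-\log(eK\Lambda)-\eps-o(1)\ge\log4-\gamma_K-\frac5K-o(1).
\]
The right side exceeds $\log(4-\alpha)$ if first $K$ and then $n$ is large enough. This proves Theorem~\ref{thm:dichotomy}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
For the lottery model, $W(n)=(4-o(1))^n/n!$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives $W(n)<4^n/n!$. For the lower bound, fix $\alpha$ and apply Theorem~\ref{thm:dichotomy} with $\Gamma=4$. For large $n$, every instance has either $P^*>4^n/n!$ or $P^*\ge Z/n!\ge(4-\alpha)^n/n!$.
\end{proof}

The hypothesis on $P^*$ in Theorem~\ref{thm:dichotomy} cannot simply be dropped, since agents with fixed and distinct first choices give $Z=1$. It can be dropped when the lotteries coincide.

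\begin{corollary}
Suppose that all $n$ agents draw independently from the same lottery. Then every assignment is PO with probability at least $(4-o(1))^n/n!$, and the expected number of PO assignments is at least $(4-o(1))^n$. The $o(1)$ terms do not depend on the lottery, and the constant $4$ is best possible.
\end{corollary}
\begin{proof}
By symmetry among the agents, $P(\sigma)=P^*\ge W(n)$ for every $\sigma$. Theorem~\ref{thm:main} gives the lower bounds, and Theorem~\ref{thm:upper} shows that they are sharp.
\end{proof}

Finally, only the uncertain agents affect the guarantee.

\begin{corollary}
Let $1\le k\le n$. Among instances of the lottery model with $n$ agents, at most $k$ of them uncertain, the minimum of $P^*$ is $W(k)$. This is $(4-o(1))^k/k!$ as $k\to\infty$.
\end{corollary}
\begin{proof}
Let $n-k$ agents who are not uncertain pick first. This leaves a fixed set of $k$ items to the other $k$ agents, whose restricted preferences are independent. Some assignment of this smaller instance is PO with probability at least $W(k)$. Whenever it is PO, so is the combined assignment, by Fact~\ref{fact:sd}.

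Conversely, take an instance with $k$ agents that attains $W(k)$. Add $n-k$ new items, which the original agents rank last. Add $n-k$ new agents with fixed lists, each ranking a different new item first. In every serial dictatorship the new agents get their first choices and the original agents divide the original items. So $P^*$ remains $W(k)$.
\end{proof}

\section{Conclusions}

We determined, up to a factor $e^{o(n)}$, the probability of Pareto optimality that can always be secured in the lottery model. Independence improves the guarantee of the joint probability model by a factor of $(4-o(1))^n$, and no choice of lotteries is exponentially worse than impartial culture.

Several questions remain open. Our proof uses a fixed point for each quota vector, and we do not know whether an assignment meeting the guarantee can be found in polynomial time. We have not determined the subexponential factor in $W(n)$. In view of Example~\ref{ex:three}, one may ask how far below impartial culture the true minimum lies, and which lotteries attain it. It would also be natural to determine the guarantee when each agent has a bounded number of possible lists, or when there are more items than agents.

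\end{document}
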